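# Sharp remainders and a spectral criterion for the log-density of a random function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delaigle and Hall approximated the small-ball probability of a random function by a volume term times the densities of its first $r$ principal component scores. Their error, on the logarithmic scale, is small relative to $r$. They assumed independent scores, a centre with bounded scores, and eigenvalues decreasing at least exponentially. We show that under their assumptions a different choice of $r$ makes the error bounded. The approximation holds with error $o(r)$ for all their score distributions and centres if and only if the eigenvalue sequence is rapidly varying, and in that range we find the worst-case order of the error. We then centre the ball at a sample curve and drop independence. If the scores have bounded Fisher information, the same error bound holds in probability. For each such distribution, and for each one whose scores are stationary with finite entropy rate, rapid variation is necessary and sufficient for the error to be $o_p(r)$.

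## 1. Introduction

A random function $X$ has no Lebesgue density, and the small-ball probability $p(x\mid h)=P(\|X-x\|\le h)$ is commonly used instead. Theorem 4.2 of Delaigle and Hall (2010) expresses $\log p(x\mid h)$ as a constant, plus the sum of the log-densities of the first $r=r(h)$ scores, plus a remainder. The remainder is $o(r)$ for superexponentially decreasing eigenvalues, and an arbitrarily small multiple of $r$ for exponentially decreasing ones.

That theorem leaves three questions. How large is the remainder? For which eigenvalue sequences is the approximation true? And does it hold at the observed curves, where it is applied? The last question arises because $x$ must have bounded scores, which for a Gaussian process excludes almost every sample curve.

The closest later work is that of Bongiorno and Goia (2017). They replaced independence by a pointwise bound, uniform in dimension, on the second derivatives of the joint score densities, and they obtained relative error $o(1)$ in a range of radii when the eigenvalues decay very fast. They kept the assumption of bounded scores. Their results for growing dimension require at least exponential decay, and they describe slower decay as partly open.

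When $X$ is Gaussian, or $\|X-x\|^2$ is a weighted sum of independent, identically distributed variables, precise asymptotics are available through Laplace transforms. See Lifshits (1997) and the survey of Nazarov and Petrova (2023), and, for quickly decreasing weights, Karol' and Nazarov (2014) and Rozovsky (2015). Dereich (2003) and Dereich and Lifshits (2005) found deterministic first-order equivalents of $\log p(X\mid h)$ for Gaussian $X$. Randomly centred balls also occur in lossy data compression; see Dembo and Kontoyiannis (2002) and Kostina (2017).

We answer the three questions. Our main tool is an inequality, with an absolute constant, that compares $p(X\mid h)$ with density times volume whenever the leading scores have a joint density. Section 2 describes the results, Section 3 states them, and Section 4 and the Appendix contain the proofs.

## 2. Main results and their interpretation

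**2.1. Principal components.** Let $X$ be a centred random element of $L_2(\mathcal I)$, with covariance eigenvalues $\theta_1\ge\theta_2\ge\cdots>0$, where $\sum_j\theta_j<\infty$, and orthonormal eigenfunctions $\psi_j$. Write
$$X=\sum_j\theta_j^{1/2}X_j\psi_j,\qquad x=\sum_j\theta_j^{1/2}x_j\psi_j,\qquad T_k=\sum_{j>k}\theta_j .$$
The scores $X_j$ have mean 0 and variance 1. Let $f_j$ be the density of $X_j$ and $f_{[k]}$ that of $(X_1,\dots,X_k)$. With $v_k=\pi^{k/2}/\Gamma(k/2+1)$, put
$$q_k(x\mid h)=v_kh^k\Big(\prod_{j\le k}\theta_j^{-1/2}\Big)f_{[k]}(x_1,\dots,x_k),\qquad R_k(x\mid h)=\log\frac{q_k(x\mid h)}{p(x\mid h)}. \tag{2.1}$$
For independent scores, $q_k$ is the approximation of Delaigle and Hall, and $\ell(x\mid k)=k^{-1}\log f_{[k]}(x_1,\dots,x_k)$ is their log-density. We write $p(X\mid h)$ and $R_k(X\mid h)$ for these functions evaluated at $x=X$.

**2.2. Size of the remainder.** Throughout, $d=h^2/k$. Define
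$$\Delta_1=\sum_{j\le k}\frac d{\theta_j},\qquad \Delta_2=\frac{T_k}d,\qquad \Delta(h,k)=\Delta_1+\Delta_2 .$$
For $h^2\le\theta_1$ we take the effective dimension to be
$$r=r(h)=\max\{j:j\theta_j\ge h^2\}, \tag{2.2}$$
and we write $\Delta_h=\Delta(h,r)$. The maximum exists because $j\theta_j\to0$, and $r\to\infty$ as $h\to0$.

Delaigle and Hall matched $\theta_r$ with $h^2$. Definition (2.2) matches it with $h^2/r$, the squared size of a typical coordinate in an $r$-dimensional ball of radius $h$. The same balance appears in the reverse water-filling rule of rate-distortion theory.

The eigenvalues are called *rapidly varying* if
$$\theta_{\lceil aj\rceil}/\theta_j\to0\quad\text{as }j\to\infty,\text{ for every }a>1. \tag{2.3}$$
Under (2.3) we have $\Delta_h=o(r)$, and we shall prove that
$$R_r(x\mid h)=O(\Delta_h),\qquad R_r(X\mid h)=O_p(1+\Delta_h). \tag{2.4}$$
The first bound holds under the conditions that Delaigle and Hall imposed on the scores and the centre. The second needs only bounded Fisher information. Typical orders are as follows.

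| Eigenvalues | Order of $\Delta_h$ | Does (2.3) hold? |
|---|---|---|
| $T_k=O(\theta_k)$, as in Delaigle and Hall | at most $1$ | yes |
| $\exp(-j^\alpha)$, $0<\alpha<1$ | $r^{1-\alpha}$ | yes |
| $\exp\{-(\log j)^\beta\}$, $\beta>1$ | $r(\log r)^{1-\beta}$ | yes |
| $j^{-\alpha}$, $\alpha>1$ | $r$ | no |

## 3. Theoretical results

**3.1. Assumptions.** We use three alternative conditions.

**(A)** The scores are independent, $b=\sup_j(1+x_j^2)<\infty$, each $f_j(x_j)>0$, and for some $A\ge1$,
$$|f_j(x_j+w)+f_j(x_j-w)-2f_j(x_j)|\le2Af_j(x_j)w^2\quad\text{for all }j\text{ and all }w^2\le2b .$$

**(F)** Each $f_{[k]}$ exists, $f_{[k]}^{1/2}$ belongs to the Sobolev space $H^1(\mathbb R^k)$, and $4\int(\partial_jf_{[k]}^{1/2})^2\le J<\infty$ for all $j\le k$ and all $k$.

**(S)** The sequence $(X_j)$ is strictly stationary, each $f_{[k]}$ exists, and the entropy rate $H=-\lim k^{-1}E\log f_{[k]}(X_1,\dots,X_k)$ is finite.

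Condition (A) follows from independence and conditions (4.1) and (4.3) of Delaigle and Hall.

Since Fisher information is convex, (F) allows strong dependence. It holds if $X_j=SV_j$, where the $V_j$ are independent with bounded Fisher information and $S$ is an independent scale factor with $ES^{-2}<\infty$. It also holds if $X_j=Y_j+\sigma Z_j$, where $\sigma>0$, the $Y_j$ are arbitrarily dependent, and $(Z_j)$ is an independent standard Gaussian white noise.

Condition (S) requires neither ergodicity nor continuity of any density.

**3.2. Fixed centres.**

**Theorem 3.1.** *(i) Assume (A). If $k\ge2$ and $2bT_k\le h^2$, then*
$$|R_k(x\mid h)|\le(2A+2)\Delta_1+b\Delta_2 .$$

*(ii) There is an absolute constant $c>0$ such that, if $X$ is Gaussian and $h^2\le\theta_1$, then*
$$\inf_{k\ge1}k^{-1}R_k(0\mid h)\ge c\min(1,\Delta_h/r).$$

Thus, under (2.3), the factor $\exp\{r\,o(1)\}$ of Delaigle and Hall has an $o(1)$ term of worst-case order exactly $\Delta_h/r$. No other choice of dimension improves this order. Under the assumptions of their Theorem 4.2, the ratio $p(x\mid h)/q_r(x\mid h)$ is bounded away from zero and infinity as $h\to0$.

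**3.3. Centres at sample curves.** Let $\xi=(\theta_j^{1/2}X_j)_{j\le k}$, and let $Z$ be a standard normal $k$-vector independent of $X$. Write $F$ and $F_d$ for the densities of $\xi$ and $\xi+d^{1/2}Z$, and put
$$\delta(h,k)=E\log\frac{F(\xi)}{F_d(\xi+d^{1/2}Z)}\in[0,\infty].$$
This is the increase in entropy caused by adding the noise.

**Theorem 3.2.** *Assume only that $f_{[k]}$ exists.*

*(i) There is an absolute constant $C$ such that, for all $h>0$ and $0<\lambda\le k$,*
$$P\{|R_k(X\mid h)|>\lambda\}\le C\,\frac{1+\delta(h,k)+\Delta_2}{\lambda}.$$

*(ii) Along any sequence of pairs $(h,k)$ with $k\to\infty$ and $\delta(h,k)+\Delta_2\to0$, we have $p(X\mid h)/q_k(X\mid h)\to1$ in probability.*

*(iii) Under (F), $\delta(h,k)\le J\Delta_1/2$.*

Parts (i) and (iii) give the second bound in (2.4). The next result is a lower bound that holds for each distribution separately.

**Theorem 3.3.** *Assume (F) or (S). For each $\varepsilon\in(0,1)$ there are $c>0$ and $K\ge1$ such that, for every $h>0$ and $k\ge1$, with probability at least $1-\varepsilon$,*
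$$R_k(X\mid h)\ge\#\{j\le k:\theta_j\le d/K\}+c\sum_{j>k}\min(1,\theta_j/d)-\log(3ek^{1/2}/\varepsilon).$$

**3.4. The spectral criterion.**

**Theorem 3.4.** *Fix the eigenvalue sequence. The following statements are equivalent, where limits are taken as $h\to0$.*

*(a) The eigenvalues satisfy (2.3).*

*(b) $R_r(x\mid h)=o(r)$ for all $X$ and $x$ satisfying (A).*

*(c) For Gaussian $X$, there exist integers $k=k(h)\ge1$ and numbers $C(h)$ such that, for every $x$ with bounded scores,*
$$\log p(x\mid h)=C(h)+k\,\ell(x\mid k)+o(k).$$

*(d) $R_r(X\mid h)=o_p(r)$ for every $X$ satisfying (F) or (S).*

*(e) $R_k(X\mid h)=o_p(k)$ for some $X$ satisfying (F) or (S) and some $k=k(h)\to\infty$.*

*If (2.3) and (S) hold and $\log\log(1/\theta_j)=o(j)$, then $R_r(X\mid h)=o(r)$ almost surely.*

**3.5. Further implications.** Statement (c) shows that when (2.3) fails, the approximation cannot be repaired by changing the dimension or the volume term. This applies to Brownian motion.

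If $\theta_j=\exp(-j^\alpha)$ with $0<\alpha<1$, then $\Delta_2\asymp\Delta_h\asymp r^{1-\alpha}$ at $k=r$. By Theorems 3.2 and 3.3, $R_r(X\mid h)$ is then of exact order $r^{1-\alpha}$ in probability, for every distribution satisfying (F).

Bongiorno and Goia obtained $p/q_k\to1$ in the range $kT_k\ll h^2\ll\theta_k$. Under (A), and in probability at sample curves under (F), our results give this limit as $k\to\infty$ in the range $kT_k\ll h^2\ll k/\sum_{j\le k}\theta_j^{-1}$, which contains theirs.

Finally, (2.4) justifies ranking observed curves by their log-densities. Let the scores be independent, with a common density $f$ of finite Fisher information, and suppose that $\Delta_h=o(r^{1/2})$. For an independent copy $X'$ of $X$, Theorem 3.2 gives
$$\log\frac{p(X\mid h)}{p(X'\mid h)}=\sum_{j\le r}\log\frac{f(X_j)}{f(X_j')}+o_p(r^{1/2}).$$
Here $f$ is bounded and continuous, and Chebyshev's inequality gives $P\{f(X_1)<e^{-t}\}\le3e^{-2t/3}$. Hence $\log f(X_1)$ has finite, positive variance. By the central limit theorem, $\ell(\cdot\mid r)$ and $p(\cdot\mid h)$ put $X$ and $X'$ in the same order with probability tending to 1. A remainder $o(r)$ would not suffice, since the sum is only of order $r^{1/2}$.

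## 4. Technical arguments

**4.1. Eigenvalue sequences.** Put
$$W(d)=\sum_j\min(\theta_j/d,\,d/\theta_j),\qquad n(d)=\#\{j:\theta_j\ge d\}.$$
Call $(h,k)$ *balanced* if $\theta_{k+1}\le h^2/k\le\theta_k$. In that case $\Delta(h,k)=W(d)$. By (2.2), the pair $(h,r)$ is balanced.

**Lemma 4.1.** *(i) Under (2.3), $\Delta(h,k)=o(k)$ as $k\to\infty$, uniformly over balanced pairs.*

*(ii) If $W(d)=o\{n(d)\}$ as $d\to0$, then (2.3) holds.*

*(iii) If $T_k=O(\theta_k)$, then (2.3) holds and $\Delta$ is bounded over balanced pairs.*

*Proof.* (i) Fix $a>1$. Splitting the sum at $\lfloor k/a\rfloor$ gives
$$\Delta_1\le k-\lfloor k/a\rfloor+k\theta_k/\theta_{\lfloor k/a\rfloor}=(1-a^{-1})k+o(k).$$
Eventually $\theta_{2j}\le\theta_j/4$, so summing over dyadic blocks gives $\sum_{j\ge m}\theta_j\le2m\theta_m$ for large $m$. With $m=\lceil a(k+1)\rceil$,
$$\Delta_2\le m-k+2m\theta_m/\theta_{k+1}=(a-1)k+o(k).$$
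Now let $a\downarrow1$.

(ii) Suppose that $\theta_{\lceil aj\rceil}\ge\eta\theta_j$ for infinitely many $j$, with $\eta>0$. For these $j$, we have $n(2\theta_j)<j$ and $W(2\theta_j)\ge(a-1)\eta j/2$, a contradiction.

(iii) If $T_j\le C\theta_j$, then $T_j\le\rho T_{j-1}$ with $\rho=C/(1+C)$. Hence $\theta_{j+l}\le(1+C)\rho^l\theta_j$, which gives both claims. ∎

**4.2. Proof of Theorem 3.1.** (i) Put $G_j(t)=P(|X_j-x_j|\le t)/\{2f_j(x_j)\}$ and $A'=2A+2$. We first show that
$$\int_0^te^{-A'w^2}dw\le G_j(t)\le\int_0^t(1+A'w^2)\,dw\qquad\text{for all }t>0. \tag{4.1}$$

For $t\le t_0=(2b)^{1/2}$, the upper bound is immediate from (A). For $t>t_0$, Chebyshev's inequality and $t^2\ge2$ give
$$G_j(t)\le2G_j(t_0)\le2t+2At^3/3\le t+A't^3/3 .$$

For the lower bound, (A) gives $G_j(t)\ge\int_0^t(1-Aw^2)_+dw$. On $(0,\infty)$ the function $(1-w^2)_+-e^{-2w^2}$ changes sign once, from positive to negative, and its integral is $2/3-(\pi/8)^{1/2}>0$. So its integral over every $[0,t]$ is nonnegative. Rescaling proves (4.1).

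Let $p_k(t)=P\{\sum_{j\le k}\theta_j(X_j-x_j)^2\le t^2\}$. When all other coordinates are fixed, this event restricts $X_j-x_j$ to a symmetric interval. We may therefore apply (4.1) to one coordinate at a time. With $U$ uniform on the ball of radius $t$ in $\mathbb R^k$, this gives
$$E\exp\Big(-A'\sum_{j\le k}\frac{U_j^2}{\theta_j}\Big)\le\frac{p_k(t)}{q_k(x\mid t)}\le E\prod_{j\le k}\Big(1+A'\frac{U_j^2}{\theta_j}\Big).$$
For $t\le h$ and any set $I$ of $m$ indices,
$$E\prod_{j\in I}U_j^2=\frac{t^{2m}}{(k+2)(k+4)\cdots(k+2m)}\le d^m.$$
Apply Jensen's inequality on the left and expand the product on the right. The result is $|\log\{p_k(t)/q_k(x\mid t)\}|\le A'\Delta_1$ for $0<t\le h$.

Now condition on $S=h^{-2}\sum_{j>k}\theta_j(X_j-x_j)^2$. It follows that $p(x\mid h)/q_k(x\mid h)$ is within a factor $e^{A'\Delta_1}$ of $E(1-S)_+^{k/2}$. Since $k\ge2$ and $ES\le bT_k/h^2\le1/2$, Jensen's inequality gives
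$$1\ge E(1-S)_+^{k/2}\ge(1-ES)^{k/2}\ge e^{-kES}\ge e^{-b\Delta_2}.$$
This proves (i).

(ii) Let $U$ be uniform on the ball of radius $h$ in $\mathbb R^k$, independently of
$$\tau=\sum_{j>k}\theta_jX_j^2 .$$
With $Q=\frac12\sum_{j\le k}U_j^2/\theta_j$, we have $e^{-R_k(0\mid h)}=E\{e^{-Q}1(|U|^2+\tau\le h^2)\}$. Omitting $e^{-Q}$ bounds this by
$$E(1-\tau/h^2)_+^{k/2}\le Ee^{-\tau/(2d)}=\prod_{j>k}(1+\theta_j/d)^{-1/2}.$$

Alternatively, omit the indicator. Represent $U$ as the first $k$ coordinates of $hY/|Y|$, with $Y$ standard normal in $\mathbb R^{k+2}$. Since $|Y|$ is independent of $U$, Jensen's inequality gives
$$Ee^{-Q}\le Ee^{-Q|Y|^2/(k+2)}\le\prod_{j\le k}\{1+d/(3\theta_j)\}^{-1/2}.$$
Combining the two bounds, for an absolute $c_1>0$,
$$R_k(0\mid h)\ge c_1\Big\{\sum_{j\le k}\min(1,d/\theta_j)+\sum_{j>k}\min(1,\theta_j/d)\Big\}\ge c_1W(h^2/k).$$
If $k\le2r$, then $W(h^2/k)\ge\min(k/r,r/k)\,W(h^2/r)\ge k\Delta_h/(4r)$. If $k>2r$, then every $j\in(k/2,k]$ exceeds $r$, so $\theta_j<h^2/j<2d$, and the first sum is at least $k/4$. ∎

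**4.3. An inequality for randomly centred balls.** The difficulty is to bound $p(X\mid h)$ from below without pointwise control of the density. We use the fact that averaging over a ball is a positive semidefinite operator, up to an error exponentially small in $k$. Using Fourier positivity to force the presence of close pairs is an idea familiar from linear programming bounds for packings; see Cohn and Elkies (2003).

**Lemma 4.2.** *Let $\varphi(|\omega|)$ be the characteristic function of the uniform distribution on the unit ball of $\mathbb R^k$. For an absolute constant $C_0$ and all $z\ge0$,*
$$\varphi(z)\ge e^{-z^2/k}-C_0e^{-k/8}.$$

*Proof.* Put $\nu=k/2$, and let $z_1<z_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. We use the following classical facts (Watson, 1944):
$$\varphi(z)=\Gamma(\nu+1)(2/z)^\nu J_\nu(z)=\prod_i(1-z^2/z_i^2),$$
$$z_1>\nu,\qquad\sum_iz_i^{-2}=\frac1{4(\nu+1)},\qquad|J_\nu|\le1 .$$
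If $z^2\le\nu^2/2$, the inequality $1-u\ge e^{-2u}$ on $[0,1/2]$ gives $\varphi(z)\ge e^{-z^2/(k+2)}$.

If $z^2>\nu^2/2$, then $e^{-z^2/k}\le e^{-k/8}$. Moreover $\varphi\ge0$ on $[0,\nu]$, while for $z>\nu$ Stirling's formula gives
$$|\varphi(z)|\le\Gamma(\nu+1)(2/\nu)^\nu=O\{k^{1/2}(2/e)^{k/2}\}=O(e^{-k/8}).\qquad∎$$

Let $\kappa$ be any strictly positive probability density on $\mathbb R^k$, and define
$$L=\log\frac{F(\xi)}{\kappa(\xi+d^{1/2}Z)},\qquad\iota=-2\log E(e^{-L/2}\mid X),\qquad R=R_k(X\mid h).$$
Then
$$Ee^{-L}\le1,\qquad Ee^{-R}\le1. \tag{4.2}$$
The first bound holds because a convolution of densities integrates to 1. So does the second, because $p(X\mid h)/(v_kh^k)$ is at most the average of $F$ over the ball of radius $h$ about $\xi$.

**Lemma 4.3.** *Let $0<\eta\le k/8$, and let $B\subset\{\tau\le\eta d\}$ be an event determined by $X$. Then*
$$\{E(1_Be^{-L/2})\}^2\le e^{2\eta}E(1_Be^{-R/2})+C_0e^{-k/8}P(B). \tag{4.3}$$
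*Consequently, for $0<\lambda\le k$,*
$$P(|R|>\lambda,\ \iota\le\lambda/16,\ \tau\le\lambda d/8)\le(2+C_0)e^{-\lambda/16}. \tag{4.4}$$

*Proof.* Let $F_B\le F$ be the density of the measure $P(\xi\in\cdot\,,B)$. Put $g=F_B/F^{1/2}$, with $g=0$ where $F=0$. Then $g^2\le F_B$, so $\|g\|_2^2\le P(B)$.

Let $\mathcal A$ denote averaging over balls of radius $h_1$, where $h_1^2=h^2-4\eta d$. Let $\mathcal P$ denote convolution with the $N(0,dI)$ density.

If two curves both satisfy $\tau\le\eta d$, the coordinates $j>k$ contribute at most $4\eta d$ to their squared distance. Hence $p(X\mid h)\ge v_kh_1^k\,\mathcal AF_B(\xi)$ on $B$. Also $(h_1/h)^k=(1-4\eta/k)^{k/2}\ge e^{-4\eta}$. Since $\mathcal Ag\le(\mathcal Ag^2)^{1/2}$,
$$\langle g,\mathcal Ag\rangle\le\int F_B\,(\mathcal AF_B/F)^{1/2}\le e^{2\eta}E(1_Be^{-R/2}).$$

The Fourier multiplier of $\mathcal P^2$ is $e^{-d|\omega|^2}\le e^{-h_1^2|\omega|^2/k}$, and that of $\mathcal A$ is $\varphi(h_1|\omega|)$. By Lemma 4.2 and Plancherel's theorem,
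$$\|\mathcal Pg\|_2^2\le\langle g,\mathcal Ag\rangle+C_0e^{-k/8}P(B).$$
By the Cauchy–Schwarz inequality,
$$\|\mathcal Pg\|_2\ge\langle\mathcal Pg,\kappa^{1/2}\rangle=\langle g,\mathcal P\kappa^{1/2}\rangle=E(1_Be^{-L/2}).$$
These three displays give (4.3).

Now take $\eta=\lambda/8$ and $B=\{R>\lambda,\ \iota\le\lambda/16,\ \tau\le\lambda d/8\}$. Then (4.3) gives
$$e^{-\lambda/16}P(B)^2\le(e^{-\lambda/4}+C_0e^{-\lambda/8})P(B),$$
so $P(B)\le(1+C_0)e^{-\lambda/16}$. By (4.2), $P(R<-\lambda)\le e^{-\lambda}$, and (4.4) follows. ∎

**4.4. Proof of Theorem 3.2.** Take $\kappa=F_d$, so that $EL=\delta=\delta(h,k)$. By (4.2), $EL_-\le1$ and $\delta\ge0$.

(i) Jensen's inequality gives $\iota\le E(L\mid X)$, so $E\iota_+\le EL_+\le1+\delta$. Also $E\tau=d\Delta_2$. By (4.4) and Markov's inequality,
$$P(|R|>\lambda)\le(2+C_0)e^{-\lambda/16}+16(1+\delta)/\lambda+8\Delta_2/\lambda .$$
This proves (i), since $e^{-\lambda/16}\le16/\lambda$.

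(ii) Fix $\eta>0$ and take $B=\{\tau\le\eta d\}$, so that $P(B^c)\le\Delta_2/\eta\to0$. By Jensen's inequality, the Cauchy–Schwarz inequality and (4.2),
$$E(1_Be^{-L/2})\ge e^{-\delta/2}-P(B^c)^{1/2}\to1.$$
Hence (4.3) gives $\liminf Ee^{-R/2}\ge e^{-2\eta}$ for every $\eta>0$. Together with $Ee^{-R}\le1$, this implies $E(e^{-R/2}-1)^2\to0$.

(iii) The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that, for $G$ in the Gaussian Sobolev space $H^1$,
$$E\big[G(Z)^2\log\{G(Z)^2/EG(Z)^2\}\big]\le2E|\nabla G(Z)|^2 .$$
Apply it to $G(z)=F^{1/2}(y-d^{1/2}z)$, for which $EG(Z)^2=F_d(y)$, and integrate over $y$. The left side integrates to $\delta$; Fubini's theorem applies because $EL_-<\infty$. The right side integrates to $2d\int|\nabla F^{1/2}|^2\le J\Delta_1/2$. ∎

**4.5. Proof of Theorem 3.3.** We use the change of measure that underlies the Shannon lower bound (see Kostina, 2017), applied one coordinate at a time.

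Let $\mathcal F_j=\sigma(X_1,\dots,X_j)$, and let $\phi_j$ be the conditional density of $X_j$ given $\mathcal F_{j-1}$, evaluated at $X_j$. We claim that
$$E(\log\phi_j)_-\le3,\qquad\sup_jE(\log\phi_j)_+<\infty. \tag{4.5}$$
With $\gamma$ the standard Cauchy density, $(\log\phi_j)_-\le\gamma(X_j)/\phi_j-\log\gamma(X_j)$. The right side has mean at most $1+\log2\pi<3$.

Under (S), $-E\log\phi_j$ decreases to $H$, so $E(\log\phi_j)_+\le3-H$. Under (F), we bound the supremum of each conditional density by its total variation, obtaining $E\phi_j\le\int|\partial_jf_{[j]}|\le J^{1/2}$. This proves (4.5).

By (4.5) and Markov's inequality, there is an $M$ such that each event
$$B_j=\{P(\phi_j>M\mid\mathcal F_{j-1})\le1/4\}$$
has probability at least $1-\varepsilon/6$. On $B_j$, the conditional probability that $X_j$ lies in any given interval of length $1/(4M)$ is at most $1/2$. Put $w_j=\min(1,\theta_j/d)$. Then, on $B_j$ and for every $y$,
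$$E\{e^{-\theta_j(X_j-y)^2/(2d)}\mid\mathcal F_{j-1}\}\le\tfrac12\{1+e^{-\theta_j/(128M^2d)}\}\le e^{-2cw_j},$$
where $c>0$ depends only on $M$.

Define $K$ by $\frac12\log K=1+9/\varepsilon$, and put
$$D=\{j\le k:\theta_j\le d/K\},\qquad\zeta_j=\tfrac12\log(2\pi d/\theta_j)+\log\phi_j,$$
$$\beta_j=\begin{cases}-\zeta_j,&j\le k,\ j\notin D,\\ 0,&j\in D,\\ 2cw_j1_{B_j},&j>k.\end{cases}$$
In all three cases,
$$E[\exp\{\beta_j-\theta_j(X_j-y_j)^2/(2d)\}\mid\mathcal F_{j-1}]\le1\qquad\text{for every }y_j.$$
In the first case this holds because a normal density integrates to 1.

Hence the product of these exponentials over $j\le m$ has mean at most 1. Integrate $(y_j)$ against the distribution of the scores, restrict to the ball of radius $h$ about $X$, and let $m\to\infty$ by monotone convergence. Since $h^2/(2d)=k/2$, we obtain
$$E\Big\{p(X\mid h)\exp\Big(\sum_j\beta_j-k/2\Big)\Big\}\le1 .$$

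Stirling's formula gives $v_kh^k\ge(2\pi ed)^{k/2}/(ek^{1/2})$, so
$$\log q_k(X\mid h)\ge k/2+\sum_{j\le k}\zeta_j-\log(ek^{1/2}).$$
By Markov's inequality, with probability at least $1-\varepsilon/3$,
$$R_k(X\mid h)\ge\sum_{j\in D}\zeta_j+2c\sum_{j>k}w_j1_{B_j}-\log(3ek^{1/2}/\varepsilon).$$
Again by Markov's inequality, each of the bounds
$$\sum_{j\in D}(\log\phi_j)_-\le9|D|/\varepsilon,\qquad\sum_{j>k}w_j1_{B_j^c}\le\tfrac12\sum_{j>k}w_j$$
holds with probability at least $1-\varepsilon/3$. The first implies $\sum_{j\in D}\zeta_j\ge|D|$, and the theorem follows. ∎

**4.6. Stationary scores.** Assume (2.3) and (S). We prove that $R_r(X\mid h)=o_p(r)$, and the almost sure assertion of Theorem 3.4. We use the Shannon–McMillan–Breiman theorem for densities (Barron, 1985): under (S), $-k^{-1}\log f_{[k]}(X_1,\dots,X_k)$ converges almost surely and in $L_1$ to a random variable with mean $H$.

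*Choice of $\kappa$.* Fix $\varepsilon>0$. On $\mathbb R^m$, for $0<s\le1$, put
$$l_s(u)=(2s)^{-m}e^{-|u|_1/s},\qquad\gamma_s=(f_{[m]}*l_s+l_1)/2 .$$
Then $\log\gamma_s$ is $s^{-1}$-Lipschitz for the norm $|\cdot|_1$, and $-\log\gamma_s(u)\le(m+1)\log2+|u|_1$. Along some sequence $s\to0$, we have $f_{[m]}*l_s\to f_{[m]}$ almost everywhere. Along that sequence, Fatou's lemma gives
$$\limsup\{-E\log\gamma_s(X_1,\dots,X_m)\}\le-E\log f_{[m]}(X_1,\dots,X_m)+\log2 .$$
We can therefore fix $m$ and $s$ such that $-E\log\gamma_s(X_1,\dots,X_m)\le m(H+\varepsilon)$.

Let $\kappa_k$ be the product of $\gamma_s$ over the first $\lfloor k/m\rfloor$ blocks of length $m$, and of standard Laplace densities over the remaining coordinates up to $k$. By Barron's theorem and the ergodic theorem for the blocks,
$$\chi_k=k^{-1}\log\{(f_{[k]}/\kappa_k)(X_1,\dots,X_k)\}$$
converges almost surely and in $L_1$ to some $\chi$ with $E\chi\le\varepsilon$. Since $Ee^{-k\chi_k}\le1$, we have $\chi\ge0$.

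In Lemma 4.3, take $\kappa$ to be the density obtained from $\kappa_k$ by multiplying coordinate $j$ by $\theta_j^{1/2}$. Jensen's inequality, the Lipschitz property and Lemma 4.1(i) give
$$\iota\le k\chi_k+s^{-1}\sum_{j\le k}(d/\theta_j)^{1/2}\le k\chi_k+s^{-1}(k\Delta_1)^{1/2}=k\chi+o(k) \tag{4.6}$$
almost surely, uniformly over balanced pairs.

*The tail.* By the ergodic theorem, $S_j=\sum_{i\le j}X_i^2$ satisfies $S_j/j\to\mu$ almost surely, for some finite random variable $\mu$. Put $e_k=\sup_{j\ge k}|S_j/j-\mu|$. Then, almost surely,
$$\tau=\sum_{j>k}(\theta_j-\theta_{j+1})(S_j-S_k)\le\mu T_k+2e_k(k\theta_{k+1}+T_k)=o(k\theta_{k+1}). \tag{4.7}$$
The last step is Lemma 4.1(i) with $d=\theta_{k+1}$.

*Conclusion.* Fix $\eta\in(0,1]$. The event $\Omega_0=\{\chi<\eta/16\}$ has probability at least $1-16\varepsilon/\eta$. Almost surely on $\Omega_0$, (4.6) and (4.7) give $\iota\le\eta k/16$ and $\tau\le\eta kd/8$ for all balanced pairs with $k$ large. By (4.4) with $\lambda=\eta k$,
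$$\limsup_{h\to0}P\{|R_r(X\mid h)|>\eta r\}\le16\varepsilon/\eta .$$
Letting $\varepsilon\to0$ proves convergence in probability.

Now suppose that $\log\log(1/\theta_j)=o(j)$. For each $k$, the balanced values of $h$ form a closed interval. Take a grid in this interval, including its endpoints, with consecutive ratios at most $e^{1/k}$. At most $2+k\log(\theta_k/\theta_{k+1})=e^{o(k)}$ points are needed.

By (4.4) and the Borel–Cantelli lemma, almost surely on $\Omega_0$ we have $|R_k(X\mid h)|\le\eta k$ at all grid points, for all large $k$. Between adjacent grid points, $p$ is monotone and $q_k$ changes by a factor of at most $e$. So $|R_k(X\mid h)|\le\eta k+1$ on the whole interval. Let $\varepsilon\to0$ and then $\eta\to0$ along sequences. ∎

**4.7. Proof of Theorem 3.4.** Lemma 4.1(i) and Theorem 3.1(i) show that (a) implies (b). Lemma 4.1(i), Theorem 3.2 and Section 4.6 show that (a) implies (d), and give the almost sure assertion. Gaussian scores satisfy (F), and satisfy (A) whenever $(x_j)$ is bounded. So (b) implies (c), and (d) implies (e). The Appendix shows that (c) implies (a).

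It remains to deduce (a) from (e). Apply Theorem 3.3 with $\varepsilon=1/2$. Since its lower bound is deterministic, (e) forces
$$\#\{j\le k:\theta_j\le d/K\}+\sum_{j>k}\min(1,\theta_j/d)=o(k). \tag{4.8}$$

Put $u_n=\max_{j\ge n}j\theta_j$, which tends to zero, and take $h^2=4Ku_n$ and $k=k(h)$. By (4.8), there is an index $j^*=k\{1-o(1)\}$ with $\theta_{j^*}>d/K=4u_n/k$. For large $n$ we then have $j^*\theta_{j^*}>u_n$, so $j^*<n$. Hence $k\le\{1+o(1)\}n$, and $d\ge\theta_n$ for large $n$.

The second term in (4.8) now shows that, for every $a>1$,
$$\sum_{j>an}\theta_j=o(kd)=o(u_n). \tag{4.9}$$
For $j\ge4n$, we have $j\theta_j\le2\sum_{i>2n}\theta_i=o(u_n)$. So, for large $n$, the maximum defining $u_n$ is attained below $4n$, and $u_n\le4n\theta_n$. Applying (4.9) with $(1+a)/2$ in place of $a$ gives
$$\tfrac12(a-1)\,n\,\theta_{\lceil an\rceil}=o(n\theta_n),$$
which is (2.3). ∎

## Appendix: Necessity of rapid variation for an arbitrary volume term

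We show that (c) implies (a). Let $X$ be Gaussian, and for $s\ge0$ let $x^{(s)}$ have all scores equal to $s^{1/2}$. Put $\Psi(s)=-2\log p(x^{(s)}\mid h)$. Statement (c) gives
$$\Psi(s)-\Psi(0)=sk+o(k)\qquad\text{for each fixed }s. \tag{A.1}$$

We first estimate $\Psi$ by the standard exponential tilting argument (compare Lifshits, 1997). Put
$$n_j=\frac{t\theta_j}{1+t\theta_j},\qquad N(t)=\sum_jn_j,\qquad V(t)=tN'(t)=\sum_j\frac{t\theta_j}{(1+t\theta_j)^2}.$$
For $Q=\|X-x^{(s)}\|^2$, define
$$\Phi(s)=\max_{t>0}\{-2\log Ee^{-tQ/2}-th^2\}=\max_{t>0}\Big\{\sum_j\log(1+t\theta_j)+sN(t)-th^2\Big\}.$$
The function being maximised is strictly concave. For small $h$, its maximiser $t_s$ solves
$$t_sh^2=N(t_s)+sV(t_s). \tag{A.2}$$
It increases with $s$, is continuous in $h$, and tends to infinity as $h\to0$.

Tilt the distribution of $X$ by $e^{-tQ/2}$, with $t=t_s$. Then $tQ$ is a sum of squares of independent normal variables, with variances $n_j$ and squared means $st\theta_j/(1+t\theta_j)^2\le sn_j$. By (A.2) its mean is $th^2$. Its variance $\sigma^2$ is of exact order $\sum_jn_j^2$, which diverges and is at most $N(t)$. The third absolute central moments of the summands add up to $O(\sigma^2)$.

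By Lyapunov's theorem, the tilted probability that $-\sigma\le t(Q-h^2)\le0$ is bounded away from zero. Writing $\tilde E$ for the tilted expectation, we have
$$p(x^{(s)}\mid h)=e^{-\Phi(s)/2}\,\tilde E\{e^{t(Q-h^2)/2}1(Q\le h^2)\}.$$
Therefore
$$0\le\Psi(s)-\Phi(s)=O\{N(t_s)^{1/2}\}. \tag{A.3}$$

The definition of $\Phi$ gives
$$N(t_s)\le\Phi(s+1)-\Phi(s)\le N(t_{s+1}). \tag{A.4}$$
By (A.1), (A.3) and (A.4),
$$N(t_3)\le\Phi(4)-\Phi(0)\le O(k)+O\{N(t_3)^{1/2}\}.$$
So $N(t_3)=O(k)$ and $k\to\infty$. It follows that $\Phi(s)-\Phi(0)=sk+o(k)$ for $s=1,2,3$. Then (A.4) shows that $N(t_1)$ and $N(t_2)$ both equal $k+o(k)$.

Put $\rho=t_1/t_2<1$. Since $tV(t)$ is increasing,
$$(1-\rho)V(t_1)\le\int_{t_1}^{t_2}V(t)\,\frac{dt}t=N(t_2)-N(t_1)=o(k).$$
By (A.2) and the same monotonicity,
$$N(t_1)+V(t_1)=\rho\{N(t_2)+2V(t_2)\}\ge\rho N(t_1)+2\rho^2V(t_1).$$
Suppose that $V(t_1)/k$ stays away from zero along some sequence $h\to0$. The first of these two displays then gives $\rho\to1$. The second gives $(2\rho^2-1)V(t_1)\le(1-\rho)N(t_1)=o(k)$, a contradiction. Since $t_1$ takes all large values, $V(t)=o\{N(t)\}$ as $t\to\infty$.

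Finally, $W(1/t)\le4V(t)$ and $N(t)\le n(1/t)+W(1/t)$. Hence $W(d)=o\{n(d)\}$ as $d\to0$, and Lemma 4.1(ii) gives (2.3). ∎
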